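\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Stochastic Neighbor Embedding \\ separates clusters down to a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shaham and Steinerberger showed that the optimal SNE embedding of $n$ clusters at mutual distance at least $\sqrt{5\log n}$ preserves the clusters on average, up to a constant factor, and asked whether it is flawless. We prove that for large $n$ it has no mismatch at all. We also determine its worst-case quality at every degree of separation, up to a doubly logarithmic error. In $\R^d$ the threshold is $\sqrt{(1+2/d)\log n}$: above it the quality is optimal up to an additive constant, while below it polynomially many clusters can be mapped to the same point.
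\end{abstract}


\maketitle

\section{Introduction and main results}

\subsection{Introduction.}
Stochastic Neighbor Embedding (SNE) \cite{HR} and its successor t-SNE \cite{MH} visualize high-dimensional data by minimizing a nonconvex loss. Shaham and Steinerberger \cite{SS} studied what the global minimizers of SNE do to clustered data. They introduced a measure $Q$ of the quality of an embedding, which is about $\log a$ for a perfect picture of clusters of size $a$, and proved that $Q\le 200\log(2a)$ if the clusters are well separated. As noted in \cite{AHK}, this is informative only when the number of clusters is much larger than their size. It also allows mismatches, and the authors of \cite{SS} asked whether these really occur and what happens at smaller separation.

The later guarantees of Linderman and Steinerberger \cite{LS}, Arora, Hu and Kothari \cite{AHK}, and Cai and Ma \cite{CM} concern the iterates of t-SNE with early exaggeration. In particular, \cite{AHK} obtains a complete separation of $N$ points into $\ll N^{1/5}$ clusters. These results do not describe minimizers of the loss. Failures of t-SNE are proved in \cite{BSV} and by Li and Mossel \cite{LM}, who show that its minimizers shrink nearly equidistant data to a small ball. For minimizers of SNE on clustered data we know of no improvement on \cite{SS}. In this paper we replace the factor $200$ by $1$, find the amount of separation that is needed, and rule out mismatches.

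\subsection{SNE and the setup}
We work in the model of \cite{SS}, where all scales equal $2^{-1/2}$. For data $x_1,\dots,x_N\in\R^D$, the loss of an embedding $\psi=(\psi_1,\dots,\psi_N)\in(\R^d)^N$ is
$$L(\psi)=-\sum_{i}\sum_{j\ne i}p_{ij}\log q_{ij},\qquad
p_{ij}=\frac{e^{-\|x_i-x_j\|^2}}{\sum_{k\ne i}e^{-\|x_i-x_k\|^2}},\qquad
q_{ij}=\frac{e^{-\|\psi_i-\psi_j\|^2}}{\sum_{k\ne i}e^{-\|\psi_i-\psi_k\|^2}}.$$
Global minimizers always exist (see \S\ref{sec:lemmas}), and $\psi^*$ denotes any one of them. We call the data \emph{$c$-separated} if the following holds.
\begin{itemize}
\item The $N=na$ points form $n\ge2$ clusters, each with $a\ge2$ points and diameter at most $1$.
\item Points in different clusters are at distance at least $c$.
\end{itemize}
Clusters are identified with their sets of indices. We write $i\sim j$ for distinct indices in the same cluster and $i\not\sim j$ for indices in different clusters.

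\subsection{Quality of an embedding.}
The quality introduced in \cite{SS} is
$$Q(\psi)=\frac{1}{N(a-1)}\sum_i\sum_{j\sim i}\log \mathcal N_{ij},\qquad
\mathcal N_{ij}=\#\left\{k:\|\psi_k-\psi_i\|\le\|\psi_j-\psi_i\|\right\}.$$
Clearly $Q\le\log a+\log n$. Ordering the points of a cluster by their distance from $\psi_i$ gives, as in the Lemma of \cite{SS},
\begin{equation}\label{eq:min}
\frac1{a-1}\sum_{j\sim i}\log\mathcal N_{ij}\ge\frac{\log (a!)}{a-1}\ge\log a-1\qquad\mbox{for every } i.
\end{equation}
We call $\psi$ \emph{flawless} if
$$\|\psi_i-\psi_j\|<\|\psi_i-\psi_k\|\qquad\mbox{whenever } j\sim i \mbox{ and } k\not\sim i.$$
A flawless embedding has $Q\le\log a$. It attains the smallest possible value $\log(a!)/(a-1)$ unless some point is equally far from two other points of its cluster.

The theorem of \cite{SS} is the bound $Q(\psi^*)\le200\log(2a)$ for $c^2\ge5\log n$. That paper also lowers the factor to $15$ when $n\gg a\gg1$, and outlines a proof of $Q(\psi^*)\le C_d\log a$ for $c^2\ge(1+2/d)\log n$.

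\subsection{Main results}
The worst-case behavior of SNE is governed by the single number
$$m=\min\left\{n,\ n^{1+d/2}e^{-dc^2/2}\right\}.$$
Throughout, $C_d$ denotes a constant that depends only on the output dimension.

\begin{theorem}[Sharp embedding guarantee]\label{thm:Q}
Let $n,a\ge2$, $d\ge1$ and $c>0$.
\begin{enumerate}[(i)]
\item For all $c$-separated data, every minimizer satisfies
$$Q(\psi^*)\le\log a+\log(1+m)+C_d.$$
\item There are $c$-separated data for which every minimizer satisfies
$$Q(\psi^*)\ge\log a+\log(1+m)-(2d+2)\log\log N-C_d.$$
\item If $c^2\ge3\log n$, then $Q(\psi^*)\le\log a+15$ for all $c$-separated data, in every dimension $d$.
\end{enumerate}
\end{theorem}

Part (iii) improves the theorem of \cite{SS} for all values of the parameters, under a weaker hypothesis. To interpret (i) and (ii), fix $a$ and $d$, put $c^2=\gamma\log n$ and let $n\to\infty$. The worst case over all data then obeys
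$$\frac{\sup Q(\psi^*)-\log a}{\log n}\longrightarrow
\begin{cases}
1&\mbox{if }\gamma\le1,\\
1-d(\gamma-1)/2&\mbox{if }1\le\gamma\le1+2/d,\\
0&\mbox{if }\gamma\ge1+2/d.
\end{cases}$$
Moreover, a guarantee independent of the number of clusters holds if and only if $\gamma\ge1+2/d$.

The quantity $Q$ is an average, whereas our second result controls every point. Let
$$\gamma_d=1+\max\left\{\frac2d,\ \frac{d+1}{2d}\right\},\qquad\mbox{so that}\qquad\gamma_1=3,\quad\gamma_2=2,\quad\gamma_3=\frac53.$$

\begin{theorem}[No mismatches]\label{thm:flawless}
Let $\gamma>\gamma_d$, let $n\ge n_0(d,\gamma)$, and let the data be $\sqrt{\gamma\log n}$-separated.
\begin{enumerate}[(i)]
\item If $a\ge d+2$, then every minimizer is flawless. More precisely,
$$\max_{i\sim j}\|\psi^*_i-\psi^*_j\|\le C_d\qquad\mbox{and}\qquad
\min_{i\not\sim j}\|\psi^*_i-\psi^*_j\|\ge\sqrt{\left(\gamma-1-\tfrac2d\right)\log n}-C_d.$$
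For some data the second bound is attained up to an additive constant.
\item If $a\le d+1$ and $\gamma>2+2/d$, then every minimizer is flawless.
\end{enumerate}
\end{theorem}

The number $n_0$ depends neither on $a$ nor on $D$. In the dimensions $d\le 3$ used for visualization we have $\gamma_d=1+2/d$, and Theorem \ref{thm:Q}(ii) shows that $\gamma_d$ cannot be lowered in (i). The value $\gamma=5$ is admissible for all $a$ and $d$, so under the assumptions of \cite{SS} SNE is flawless as soon as $n\ge n_0(d)$.

The question in \cite{SS} was phrased as whether $Q(\psi^*)$ takes its smallest possible value. For large $n$ the answer is therefore yes, except for ties inside a cluster. This exception is needed. If the data lie on a line and the clusters are translates of $\{0,\frac12,1\}$, then $q=p$ can be achieved, so it holds for every minimizer, and the ties survive.\\

\textit{Example.} The data in Theorem \ref{thm:Q}(ii) are explicit. The clusters are arranged in groups of $s=\lfloor m/(\log N)^{2d+2}\rfloor$. Squared distances are $1$ within a cluster, $c^2+1$ between clusters of the same group, and $c^2+2$ otherwise. We prove that in a typical group at least $s/2$ entire clusters are mapped to \emph{exactly the same point}. Take $d=2$, $\gamma=3/2$ and fixed $a$. Every point then gives all but $O(n^{-1/2})$ of its affinity to its own cluster, and yet the optimal picture stacks $n^{1/2-o(1)}$ clusters on top of one another. This is a rigorous form of the crowding problem described in \cite{MH}.

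\subsection{Methods.}
From \cite{SS} we take the comparison with a lattice embedding and the idea of bounding $\mathcal N_{ij}$ in terms of $1/q_{ij}$. Theorem \ref{thm:Q}(i) combines these with a scaling identity and a cone argument that goes back to Stone \cite{Stone}. For Theorem \ref{thm:flawless} we compare $\psi^*$ with three modifications of itself: we fold it along a random hyperplane, move a cluster to a vacant place, and move a point onto another point. The last move is in the spirit of Zykov symmetrization \cite{Zykov}. As in \cite{LM}, the absence of $d+2$ equidistant points in $\R^d$ plays a role. The lower bound uses that Gaussian repulsion can hardly distinguish configurations with the same local moments. This principle is familiar from the theory of Gaussian mixtures \cite{GV}, where optimizers also have few atoms \cite{PW}.

\subsection{Open questions.}
We have not determined the threshold for flawlessness when $d\ge4$ or $a\le d+1$. It lies between $1+2/d$ and the values in Theorem \ref{thm:flawless}. We have not computed $n_0$, and mismatches for a small number of clusters are not excluded. It would also be interesting to know whether a term of order $\log\log N$ is needed in Theorem \ref{thm:Q}(ii), and what the threshold is for bounded input dimension; in our example $D$ is of order $N$.

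\section{Proofs}

\subsection{Notation and four lemmas}\label{sec:lemmas}
Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$. We put $p_{ii}=q_{ii}=0$ and
$$b=a-1,\qquad\eps=ne^{-c^2},\qquad w_{ij}=p_{ij}+p_{ji},\qquad d_{ij}=\|\psi_i-\psi_j\|,\qquad r_i=\min_{j\ne i}d_{ij}.$$
The loss is the sum of an attraction and a repulsion term,
$$L(\psi)=\sum_{i,j}p_{ij}d_{ij}^2+\sum_i\log Z_i,\qquad Z_i=\sum_{j\ne i}e^{-d_{ij}^2}.$$
The denominator $P_i$ of $p_{ij}$ satisfies $b/e\le P_i\le b+a\eps\le b(1+2\eps)$. Hence
\begin{equation}\label{eq:p}
p_{ij}\le\frac eb\quad\mbox{for all }i,j,\qquad p_{ij}\ge\frac1{e(1+2\eps)b}\quad\mbox{for }i\sim j,\qquad
\sum_{j\not\sim i}\max\{p_{ij},p_{ji}\}\le2e\eps.
\end{equation}
If $N\le d+1$, an isometric copy of the data minimizes $L$. If $N\ge d+2$, note that on a sublevel set of $L$ all $q_{ij}$ are bounded below, so any two of the $d_{ij}^2$, $i\neq j$, differ by a bounded amount. The $d_{ij}$ are then bounded, since otherwise rescaling would produce $N$ equidistant points in $\R^d$. In both cases a minimizer exists.

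\begin{lemma}\label{lem:dilate}
Every minimizer satisfies $\sum_{i,j}p_{ij}(d_{ij}^2-r_i^2)\lesssim N$.
\end{lemma}

\begin{proof}
Differentiating $L(\sqrt t\,\psi)$ at $t=1$ gives $\sum p_{ij}d_{ij}^2=\sum q_{ij}d_{ij}^2$. The rows of $p$ and $q$ sum to $1$, so it suffices to prove for each fixed $j$ that
$$\sum_{i\ne j}q_{ij}u_i\lesssim1,\qquad\mbox{where } u_i=d_{ij}^2-r_i^2\ge0.$$
Since $e^{r_i^2}Z_i\ge\max\{1,Z_i\}$, we have $q_{ij}u_i\le e^{-u_i/2}/\max\{1,Z_i\}\le1$. Cover $\R^d$ by $C$ cones with apex $\psi_j$ such that the angle between any two directions in one cone has cosine at least $3/4$. If $i\ne k$, the points $\psi_i,\psi_k$ lie in the same cone and $1\le d_{kj}\le d_{ij}$, then
$$r_i^2\le d_{ik}^2\le d_{ij}^2+d_{kj}^2-\tfrac32d_{ij}d_{kj}\le d_{ij}^2-\tfrac12d_{ij}.$$
Thus $u_i\ge(d_{ij}-1)/2$ with at most one exception per cone. Now tile $\R^d$ by cubes of diameter $1$. If a cube contains $l$ points, each of them has $Z_i\ge(l-1)/e$, so the sum of $1/\max\{1,Z_i\}$ over the cube is at most $2e$. The factor $e^{-(d_{ij}-1)/4}$ makes the sum over all cubes bounded.
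\end{proof}

\begin{lemma}\label{lem:simplex}
There is $\theta=\theta(d)>0$ with the following property. For any embedding, any set $T$ of at least $d+2$ indices and $i\in T$, put
$$v_i=\frac1{|T|-1}\sum_{j\in T\setminus\{i\}}d_{ij}^2,\qquad
h_i=-\log\Big(\frac1{|T|-1}\sum_{j\in T\setminus\{i\}}e^{-d_{ij}^2}\Big).$$
Then $r_i^2\le h_i\le v_i$ and $\sum_{i\in T}h_i\le(1-\theta)\sum_{i\in T}v_i+|T|\log(d+1)$.
\end{lemma}

\begin{proof}
The bound $r_i^2\le h_i$ is clear, and $h_i\le v_i$ is Jensen's inequality. For a set $J$ of $d+2$ indices we claim that
$$\sum_{i\in J}\min_{j\in J\setminus\{i\}}d_{ij}^2\le\frac{1-\theta}{d+1}\sum_{i,j\in J}d_{ij}^2.$$
This is trivial for $\theta=0$. Equality then forces all distances to agree, and hence to vanish. Compactness of the set of configurations with centroid $0$ and $\sum d_{ij}^2=1$ gives the claim. Now choose $J\subset T$ and $i\in J$ uniformly at random. Conditionally on $i$, Jensen's inequality gives
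$$(d+1)e^{-h_i}=\mathbb E\sum_{j\in J\setminus\{i\}}e^{-d_{ij}^2}\ge\exp\Big(-\mathbb E\min_{j\in J\setminus\{i\}}d_{ij}^2\Big).$$
Take logarithms, average over $i$ and apply the claim.
\end{proof}

\begin{lemma}\label{lem:copy}
For every minimizer and all $i\ne k$,
$$\sum_jw_{ij}d_{ij}^2+\log Z_i\le\sum_jw_{ij}d_{kj}^2+\log(1+Z_k)+\log\Big(1+\frac1{Z_k}\Big)+\sum_jq_{jk}.$$
\end{lemma}

\begin{proof}
Move $\psi_i$ to $\psi_k$. The new values of $Z_i$ and $Z_k$ are at most $1+Z_k$. Every other $Z_j$ grows by a factor of at most $1+q_{jk}$. The inequality says that the loss has not decreased.
\end{proof}

Let $G(y)=e^{-\|y\|^2}$, and write $\|f\|_{C^1}=\sup|f|+\sup\|\nabla f\|$, with suprema over $\R^d$.

\begin{lemma}\label{lem:signs}
Let $R\ge1$ and $0<t\le1/2$. Let $\nu_1,\dots,\nu_K$ be signed measures on $[-R,R]^d$ whose total variations sum to at most $1$. If $K\ge CR^d\log^{d+1}(R/t)$, then there is a nonzero $\omega\in\{-1,0,1\}^K$ with
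$$\Big\|G*\sum_\alpha\omega_\alpha\nu_\alpha\Big\|_{C^1}\le t.$$
\end{lemma}

\begin{proof}
Cover $[-R,R]^d$ by $\lesssim R^d$ disjoint unit cubes. For each of the $2^K$ subset sums of the $\nu_\alpha$ and each cube, record the moments of the restriction to the cube, about its center, with all exponents less than $J$. These are $\lesssim(RJ)^d$ numbers in $[-1,1]$. If $0<t'<1$ and $K\ge C(RJ)^d\log(3/t')$, then by pigeonholing two different subsets have all these moments within $t'$ of each other. Let $\nu=\sum\omega_\alpha\nu_\alpha$ be the difference of the two sums.

For real $x$, the entire function $y\mapsto\exp(-\sum_k(x_k-y_k)^2)$ and its first derivatives are bounded by $C$ when all $|\operatorname{Im}y_k|\le1$. By Cauchy's estimate their Taylor coefficients at any real point are bounded by $C$. On a unit cube, the terms with some exponent at least $J$ therefore sum to $\lesssim2^{-J}$. It follows that
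$$\|G*\nu\|_{C^1}\lesssim(RJ)^dt'+2^{-J}.$$
Choose $J=\lceil C\log(R/t)\rceil$ and $t'=t/(C(RJ)^d)$.
\end{proof}

\subsection{Proof of the upper bound}
\begin{proof}[Proof of Theorem \ref{thm:Q}(i)]
If $\eps\ge1$, then $m=n$ and there is nothing to prove. Otherwise $m=n\eps^{d/2}$. Let $k=\lceil\eps^{-1/2}\rceil$ and send every cluster to a point of $\{1,\dots,k\}^d$, with at most $\lceil n/k^d\rceil\le1+m$ clusters per point. In this embedding $d_{ij}^2\le d/\eps$ and $Z_i\lesssim a(1+m)$. By \eqref{eq:p},
$$L(\psi^*)\le N\left(\log a+\log(1+m)+C\right).$$
Now consider $\psi^*$. Each index other than $i$ that is counted by $\mathcal N_{ij}$ contributes at least $e^{-d_{ij}^2}$ to $Z_i$, so
\begin{equation}\label{eq:ball}
\mathcal N_{ij}\le1+1/q_{ij}\le2/q_{ij}.
\end{equation}
Consequently
$$\log\mathcal N_{ij}\le\log2+(d_{ij}^2-r_i^2)+(r_i^2+\log Z_i).$$
Average this over all pairs $i\sim j$. For these pairs $p_{ij}\ge1/(3eb)$, so the first bracket has average at most $C$ by Lemma \ref{lem:dilate}. The second has average at most $L(\psi^*)/N$, because $r_i^2\le\sum_jp_{ij}d_{ij}^2$.
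\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem \ref{thm:Q}(ii)]
If $c^2<\log n$, increasing $c^2$ to $\log n$ does not change $m$. We may thus assume $\eps\le1$ and $m=n\eps^{d/2}$. Put
$$\ell=\log N,\qquad s=\lfloor m/\ell^{2d+2}\rfloor,\qquad\eta=e^{-c^2}=\eps/n.$$
If $s<2$, or if $N$ is bounded in terms of $d$, the claim follows from \eqref{eq:min}. So let $s\ge2$ and let $N$ be large. Then $m\ge1$, and hence $\eps\ge n^{-2}$.

Divide the clusters into $\lfloor n/s\rfloor$ \emph{full} groups of $s$ clusters and at most one smaller group. If $B(i)$ and $\Gamma(i)$ are the cluster and the group of $i$, set
$$x_i=2^{-1/2}\left(\mathbf e_i\oplus c\,\mathbf e_{B(i)}\oplus\mathbf e_{\Gamma(i)}\right),$$
using three orthonormal bases. The squared distances are $1$, $c^2+1$ and $c^2+2$, as in the Example. In these three cases $p_{ij}$ equals $\lambda_i$, $\lambda_i\eta$ and $\lambda_i\eta/e$, where $1/(2a)\le\lambda_i\le2/a$. On all full groups $\lambda_i$ has the same value $\lambda$. In particular,
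\begin{equation}\label{eq:ex}
p_{ij}\ge\frac{\eps}{2eN}\qquad\mbox{and}\qquad p_{ji}\le4p_{ij}\qquad\mbox{for all }i\ne j.
\end{equation}
Let $\psi$ be a minimizer, translated so that $\sum_i\psi_i=0$.

\medskip
\textit{Step 1: most clusters lie in a ball of radius about $\eps^{-1/2}$.}
Use the notation of Lemma \ref{lem:simplex} with $T=\{1,\dots,N\}$. Lemma \ref{lem:dilate} and \eqref{eq:ex} give $\sum_i(v_i-r_i^2)\lesssim N/\eps$, and Lemma \ref{lem:simplex} then gives
\begin{equation}\label{eq:var}
\sum_i\|\psi_i\|^2\le\sum_iv_i\lesssim N/\eps.
\end{equation}
So $\lesssim N/\ell$ points have norm greater than $\sqrt{\ell/\eps}$. By volume, the number of remaining points with $r_k>1$ is $\lesssim(\ell/\eps)^{d/2}=\ell^{d/2}n/m\le N/\ell$. Call $k$ an \emph{anchor} if
$$r_k\le1,\qquad\sum_jp_{kj}(d_{kj}^2-r_k^2)\le\ell,\qquad\sum_jq_{jk}\le\ell.$$
Both sums are nonnegative and have bounded average over $k$, the first by Lemma \ref{lem:dilate}. Hence all but $CN/\ell$ indices are anchors. Call a cluster \emph{good} if it contains an anchor. All but $Cn/\ell$ clusters are good.

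Let $i$ lie in a good cluster with anchor $k$. We claim that $\sum_jp_{ji}d_{ij}^2\lesssim\ell$. By \eqref{eq:ex} we have $\sum_jw_{kj}d_{kj}^2\le5(\ell+1)$, which settles the case $i=k$. For $i\ne k$ we use Lemma \ref{lem:copy}. Its right side is $\lesssim\ell$, since $w_{ij}=w_{kj}$ for $j\ne i,k$ and $1/e\le Z_k\le N$. Its left side equals
$$\sum_jp_{ji}d_{ij}^2+\sum_{j\ne i}p_{ij}\log\frac1{q_{ij}}\ge\sum_jp_{ji}d_{ij}^2,$$
and the claim follows. Combining it with \eqref{eq:ex}, with $\sum_jd_{ij}^2\ge N\|\psi_i\|^2$ and with $Z_i\ge e^{-r_i^2}$, we find
\begin{equation}\label{eq:good}
\|\psi_i\|\le R:=C\sqrt{\ell/\eps}\qquad\mbox{and}\qquad Z_i\ge N^{-C}\qquad\mbox{for all $i$ in good clusters.}
\end{equation}

\medskip
\textit{Step 2: an expansion of the loss.}
Call a full group \emph{split} if the points of its good clusters do not all have the same image. In each split group $\alpha$ we choose two \emph{blocks} $S_\alpha,S'_\alpha$ as follows. If some good cluster of the group has two points with different images, the blocks are these two singletons. Otherwise the blocks are two good clusters with different images. In both cases the blocks have equal size and are mapped to single points $y_\alpha\ne y'_\alpha$. Let $\beta_\alpha\in\{\lambda,\lambda\eta\}$ be the value of $p_{ij}$ between them. Define
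$$\rho(y)=\sum_jG(y-\psi_j)-1,\qquad H(y)=\log\rho(y)+\sum_j\frac{G(y-\psi_j)}{Z_j},$$
the latter where $\rho>0$. Note that $\rho(\psi_i)=Z_i$.

Suppose that we move some of the blocks, each as a whole, to points where $\rho>0$. Let $\mu=\sum_j\delta_{\psi_j}$, let $\nu_\alpha$ be the change of $\mu$ caused by the blocks of group $\alpha$, and put
$$\nu=\sum_\alpha\nu_\alpha,\qquad\phi=G*\nu,\qquad\zeta_\alpha=\int y\,d\nu_\alpha(y).$$
By concavity of the logarithm, the new repulsion is
$$\int\log(\rho+\phi)\,d(\mu+\nu)\le\int\Big(\log\rho+\frac\phi\rho\Big)d(\mu+\nu)=\sum_i\log Z_i+\int H\,d\nu+\int\frac\phi\rho\,d\nu.$$
For the attraction, define $\tilde p_{ij}=\beta_\alpha$ if $i,j\in S_\alpha\cup S'_\alpha$, including $i=j$, and $\tilde p_{ij}=p_{ij}$ otherwise. This changes $p$ only inside blocks, where distances vanish before and after the move. The quadratic polynomial
$$U_\alpha(y)=\sum_j(\tilde p_{ij}+\tilde p_{ji})\|y-\psi_j\|^2$$
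is the same for all $i\in S_\alpha\cup S'_\alpha$. If $\xi_i$ is the displacement of $\psi_i$, the attraction changes by exactly
$$\sum_\alpha\int U_\alpha\,d\nu_\alpha-2\sum_{i,j}\tilde p_{ij}\langle\xi_i,\xi_j\rangle.$$
Between different full groups $\tilde p_{ij}=\lambda\eta/e$, so
$$\sum_{i,j}\tilde p_{ij}\langle\xi_i,\xi_j\rangle=\sum_\alpha\Big(\beta_\alpha-\frac{\lambda\eta}e\Big)\|\zeta_\alpha\|^2+\frac{\lambda\eta}e\Big\|\sum_\alpha\zeta_\alpha\Big\|^2\ge\frac{\lambda\eta}2\sum_\alpha\|\zeta_\alpha\|^2.$$
With $W_\alpha=U_\alpha+H$, the minimality of $\psi$ therefore implies
\begin{equation}\label{eq:key}
\lambda\eta\sum_\alpha\|\zeta_\alpha\|^2\le\sum_\alpha\int W_\alpha\,d\nu_\alpha+\int\frac\phi\rho\,d\nu.
\end{equation}
If a single block is moved by $\xi\to0$, the first and last terms in \eqref{eq:key} are $O(\|\xi\|^2)$. Hence
\begin{equation}\label{eq:crit}
\nabla W_\alpha(y_\alpha)=\nabla W_\alpha(y'_\alpha)=0.
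\end{equation}

We also need some crude bounds. There is $M=N^C\ge N$ such that $\lambda\eta\ge1/M$ and such that, within distance $1/M$ of any $y_\alpha$ or $y'_\alpha$, we have
\begin{equation}\label{eq:crude}
\rho\ge1/M,\qquad\|\nabla(1/\rho)\|\le M,\qquad\|\nabla^3W_\alpha\|\le M.
\end{equation}
Indeed, $\lambda\eta\ge N^{-4}$, and $\|\psi_j\|\lesssim N^{3/2}$ for all $j$ by \eqref{eq:var}. The first three derivatives of $\rho$ are $\lesssim N$. Let $i$ lie in a good cluster and let $\|y-\psi_i\|\le N^{-C'}$ with $C'$ large. By \eqref{eq:good} we get $\rho(y)\ge Z_i/2$, and we also have $G(y-\psi_j)\le2G(\psi_i-\psi_j)$ for all $j$. Thus $G(y-\psi_j)/Z_j$ is at most $2q_{ji}\le2$ for $j\ne i$, and at most $2/Z_i$ for $j=i$. Differentiating it three times costs a factor $\lesssim(1+\|y-\psi_j\|)^3$. Since $\nabla^3U_\alpha=0$, this proves \eqref{eq:crude}.

\medskip
\textit{Step 3: there are $\lesssim R^d\ell^{d+1}$ split groups.}
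Let $\tau=M^{-5}$. Call a split group \emph{wide} if $\|y_\alpha-y'_\alpha\|\ge\tau$ and \emph{narrow} otherwise. We give each split group two moves, labelled $+$ and $-$, and denote the resulting changes of $\mu$ by $\nu_\alpha^\pm$.
\begin{itemize}
\item In a wide group, the move $+$ sends $S_\alpha$ to $y'_\alpha$, and the move $-$ sends $S'_\alpha$ to $y_\alpha$.
\item In a narrow group, the move $\pm$ sends $S_\alpha$ to $y_\alpha\pm\tau u_\alpha$, where $u_\alpha$ is the unit vector pointing from $y_\alpha$ to $y'_\alpha$.
\end{itemize}
Suppose that more than $CR^d\ell^{d+1}$ groups are of the same type, with $C$ large. By \eqref{eq:good}, Lemma \ref{lem:signs} applies to their measures $\nu_\alpha^+/N$, with $R+1$ in place of $R$ and $t=\tau^3/N$. We obtain $\omega\ne0$ with
$$\Big\|G*\sum_\alpha\omega_\alpha\nu_\alpha^+\Big\|_{C^1}\le\tau^3.$$
In each group with $\omega_\alpha\neq 0$, perform the move given by the sign of $\omega_\alpha$. The left side of \eqref{eq:key} is then at least $\tau^2/M$.

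For wide groups $\nu_\alpha^-=-\nu_\alpha^+$. So $|\phi|\le\tau^3$, and the last term of \eqref{eq:key} is at most $NM\tau^3$. Replacing $\omega$ by $-\omega$ if necessary makes the first term on the right nonpositive. Thus $\tau^2/M\le M^2\tau^3$, which is false.

For narrow groups consider $f(t)=W_\alpha(y_\alpha+tu_\alpha)$. By \eqref{eq:crit} and Rolle's theorem, $f'(0)=0$ and $f''$ has a zero in $(0,\tau)$. By \eqref{eq:crude} we get $|f''|\le2M\tau$ on $[-\tau,\tau]$, so $|f(\pm\tau)-f(0)|\le M\tau^3$. The first term on the right of \eqref{eq:key} is therefore at most $NM\tau^3$. Next, $G*(\nu_\alpha^++\nu_\alpha^-)$ is $|S_\alpha|$ times a second difference of $G$, so its $C^1$ norm is $\lesssim|S_\alpha|\tau^2$. Hence $\|\phi\|_{C^1}\lesssim N\tau^2$, and the gradient of $\phi/\rho$ is $\lesssim MN\tau^2$ within distance $\tau$ of each $y_\alpha$. At most $N$ points move, each by $\tau$, so the last term of \eqref{eq:key} is $\lesssim MN^2\tau^3$. We arrive at $\tau^2/M\lesssim M^3\tau^3$, which is false for large $N$.

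\medskip
\textit{Step 4: conclusion.}
The number of clusters in split groups is
$$\lesssim sR^d\ell^{d+1}\lesssim s\,\frac nm\,\ell^{3d/2+1}\le\frac n\ell.$$
Discard these, the clusters that are not good, the groups in which fewer than half of the clusters are good, and the group that is not full. This removes $\lesssim n/\ell$ clusters. Every remaining cluster is mapped to a single point, which is the image of at least $s/2$ entire clusters. Its pairs thus have $\mathcal N_{ij}\ge as/2$. Using \eqref{eq:min} for the discarded clusters, and $\log s\le\ell$, we obtain
$$Q(\psi)\ge\log a-1+\Big(1-\frac C\ell\Big)\log\frac s2\ge\log a+\log s-C',$$
which is the claim.
\end{proof}

\subsection{Proof that there are no mismatches}
\begin{proof}[Proof of the bounds in Theorem \ref{thm:flawless}(i)]
Here $c^2=\gamma\log n$ and $\eps=n^{1-\gamma}$, and $n$ is large in terms of $d$ and $\gamma$. Since $\gamma>\gamma_d$, we can fix $\beta$ and $\kappa$ with
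$$\frac{d+1}{2d}<\beta<\gamma-1,\qquad0<\kappa<\min\Big\{1,\ \gamma-1-\beta,\ 2\beta-1-\frac1d,\ \gamma-1-\frac2d\Big\}.$$
Let $\psi$ be a minimizer, and put
$$\Delta=\max_{i\sim j}d_{ij},\qquad\Lambda=\Delta+c.$$
We will show that $\Delta^2\lesssim1+n^{-\kappa}\Lambda^2$. The choice of $\Lambda$ ensures that points at distance $\Lambda$ hardly interact: we have $Z_i\ge be^{-\Delta^2}$, whereas
\begin{equation}\label{eq:far}
Ne^{-\Lambda^2}\le2\eps\,be^{-\Delta^2}.
\end{equation}

\textit{Step 1: the energy inside a cluster.}
Define $v_i$ and $h_i$ as in Lemma \ref{lem:simplex}, with $T$ the cluster of $i$, and let
$$Y_i=\sum_{j\sim i}e^{-d_{ij}^2}=be^{-h_i},\qquad E_i=\sum_{j\sim i}p_{ij}d_{ij}^2-h_i,\qquad V_B=\frac1a\sum_{i\in B}v_i.$$
For $j\sim i$ put $s_j=d_{ij}^2-h_i$. Then $\sum_{j\sim i}e^{-s_j}=b$ and $s_j+e^{-s_j}\ge0$, while $1/(3b)\le p_{ij}\le e/b$ by \eqref{eq:p}. Therefore
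$$\sum_{j\sim i}p_{ij}s_j+e\ge\sum_{j\sim i}p_{ij}(s_j+e^{-s_j})\ge\frac1{3b}\sum_{j\sim i}(s_j+e^{-s_j})\ge\frac{v_i-h_i}3.$$
Since $E_i=\sum_{j\sim i}p_{ij}s_j-h_i\sum_{j\not\sim i}p_{ij}$ and $0\le h_i\le v_i$, this yields
\begin{equation}\label{eq:row}
E_i\ge\frac{v_i-h_i}3-e-2e\eps v_i.
\end{equation}
Summing over a cluster $B$ and using Lemma \ref{lem:simplex}, we get
\begin{equation}\label{eq:coercive}
\frac1a\sum_{i\in B}E_i\ge\frac\theta4V_B-C.
\end{equation}
We have $L(\psi)\ge N\log b+\sum_iE_i+\sum_{i\not\sim j}p_{ij}d_{ij}^2$, and a constant embedding has loss $N\log(N-1)$. So \eqref{eq:coercive} implies
\begin{equation}\label{eq:apriori}
\sum_{i\not\sim j}p_{ij}d_{ij}^2\lesssim N\log n.
\end{equation}

\medskip
\textit{Step 2: folding.}
We show that no point is pulled strongly by the other clusters:
\begin{equation}\label{eq:force}
\sum_{j\not\sim i}w_{ij}d_{ij}\lesssim n^{-\kappa}\Lambda\qquad\mbox{for every }i.
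\end{equation}
Fix $i$, let $B$ be its cluster and assume $\psi_i=0$. Put $R=n^\beta\Lambda$ and $\mathcal F=\{j:d_{ij}\ge8R\}$, a set disjoint from $B$. By \eqref{eq:p}, the indices outside $\mathcal F$ contribute $\lesssim\eps R\le n^{-\kappa}\Lambda$ to \eqref{eq:force}. For $j\in\mathcal F$ let $\underline w_j=\min_{k\in B}w_{kj}$.

Choose a unit vector $u$ and a number $t\in[R,2R]$ uniformly and independently. Let $\sigma$ be the reflection in the hyperplane $\{\langle y,u\rangle=t\}$, and replace $\psi_k$ by $\sigma\psi_k$ whenever $\langle\psi_k,u\rangle>t$. Distances between points on the same side of the hyperplane do not change. For points on opposite sides, the squared distance drops by four times the product of their distances to the hyperplane. All points of $B$ are on the side of the origin, at distance at least $R/2$ from the hyperplane. For $j\in\mathcal F$ we have $\langle\psi_j,u\rangle\ge d_{ij}/2$ with probability $\gtrsim1$, and then $\psi_j$ is on the other side, at distance at least $d_{ij}/4$. So the expected decrease of the attraction is
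$$\gtrsim aR\sum_{j\in\mathcal F}\underline w_jd_{ij}.$$

To bound the repulsion, let $\Omega$ be the $\Lambda$-neighborhood of $\{\psi_1,\dots,\psi_N\}$. It is covered by $n$ balls of radius $2\Lambda$. The new distance between points $k$ and $l$ is either $d_{kl}$ or $\|\sigma\psi_k-\psi_l\|$. If $\sigma\psi_k\notin\Omega$, then $\log Z_k$ grows by at most $2\eps$, by \eqref{eq:far}. In any case it grows by at most $\Delta^2+\log(2n)\le2\Lambda^2$. Given $u$, the point $\sigma\psi_k$ is uniformly distributed on a segment of length $2R$ of the line $\psi_k+\R u$. Polar coordinates around $\psi_k$ give
$$\mathbb P(\sigma\psi_k\in\Omega)\lesssim\frac1R\int_\Omega\frac{dy}{\|y-\psi_k\|^{d-1}}\lesssim\frac{|\Omega|^{1/d}}R\lesssim n^{1/d-\beta},$$
because among sets of given volume the integral is largest for a ball centered at $\psi_k$. As $\eps\le n^{-\beta}$, the expected increase of the repulsion is $\lesssim N\Lambda^2n^{1/d-\beta}$. The loss cannot decrease, and so
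\begin{equation}\label{eq:fold}
\sum_{j\in\mathcal F}\underline w_jd_{ij}\lesssim n^{1+1/d-2\beta}\Lambda.
\end{equation}

It remains to pass from $\underline w_j$ to $w_{ij}$. Put $t_j=\|x_i-x_j\|$. Since $w_{kj}\asymp e^{-\|x_k-x_j\|^2}/a$ and $\|x_k-x_i\|\le1$ for $k\in B$, we have $w_{ij}\lesssim e^{2t_j}\underline w_j$. By \eqref{eq:fold}, the $j\in\mathcal F$ with $t_j\le3\sqrt{\log n}$ contribute
$$\lesssim e^{6\sqrt{\log n}}\,n^{1+1/d-2\beta}\Lambda\le n^{-\kappa}\Lambda$$
to \eqref{eq:force}. The other $j\in\mathcal F$ satisfy $w_{ij}^2/\underline w_j\lesssim e^{2t_j-t_j^2}/a\le n^{-8}/a$. Also $d_{kj}\ge d_{ij}/2$ for $k\in B$ and $j\in\mathcal F$, so \eqref{eq:apriori} gives $\sum_{j\in\mathcal F}\underline w_jd_{ij}^2\lesssim n\log n$. By Cauchy--Schwarz these indices contribute $\lesssim(n^{-7}\cdot n\log n)^{1/2}$. This proves \eqref{eq:force}.

Together with \eqref{eq:p}, it shows that
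\begin{equation}\label{eq:shift}
\sum_{j\not\sim i}w_{ij}\left(\|y-\psi_j\|^2-d_{ij}^2\right)\le Cn^{-\kappa}\Lambda^2\qquad\mbox{whenever }\|y-\psi_i\|\le\Delta.
\end{equation}

\medskip
\textit{Step 3: moving a cluster.}
Fix a cluster $B$. For $j\notin B$ let $Z_j^-\ge Y_j$ be the sum $Z_j$ without the terms from $B$. Up to terms that do not depend on the positions of the points of $B$, the loss equals $\sum_{i\in B}E_i+A_B+I_B$, where
$$A_B=\sum_{i\in B}\sum_{j\notin B}w_{ij}d_{ij}^2,\qquad I_B=\sum_{i\in B}\log\frac{Z_i}{Y_i}+\sum_{j\notin B}\log\frac{Z_j}{Z_j^-}\ge0.$$
Keep the other clusters fixed, and start from any placement of $B$ of diameter at most $\Delta$. Under translation by $z$ the $E_i$ do not change, and $A_B$ has the form
$$A_B(z)=A_B(z_0)+W\|z-z_0\|^2,\qquad0<W\le4e\eps a.$$
The translations that bring $B$ within distance $\Lambda$ of a given other cluster lie in a ball of radius $3\Lambda$. By volume, $n-1$ such balls cannot cover the ball of radius $3\Lambda n^{1/d}$ around $z_0$. At an uncovered $z$ in this ball we have $I_B\le4a\eps$ by \eqref{eq:far}, and therefore
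$$A_B(z)+I_B(z)\le A_B(0)+Ca\eps n^{2/d}\Lambda^2.$$
Starting from the placement given by $\psi$ itself, minimality shows that $\psi$ satisfies
\begin{equation}\label{eq:I}
I_B\lesssim a\eps n^{2/d}\Lambda^2\le an^{-\kappa}\Lambda^2.
\end{equation}
Now start instead by collapsing $B$ onto one of its points. This makes $E_i=0$ for all $i\in B$, and by \eqref{eq:shift} it increases $A_B$ by at most $Can^{-\kappa}\Lambda^2$. Minimality and \eqref{eq:coercive} give
\begin{equation}\label{eq:V}
V_B\lesssim1+n^{-\kappa}\Lambda^2.
\end{equation}

\medskip
\textit{Step 4: moving a point.}
We apply Lemma \ref{lem:copy} to $i\sim k$ in $B$. The terms with $j\not\sim i$ are handled by \eqref{eq:shift}. By \eqref{eq:row}, the remaining terms on the left are
$$\sum_{j\sim i}p_{ji}d_{ij}^2+E_i+\log b+\log\frac{Z_i}{Y_i}\ge\frac{v_i}4-e+\log b.$$
On the right we use
$$\sum_{j\sim i}w_{ij}d_{kj}^2\le2ev_k,\qquad\log(1+Z_k)\le\log(2b)+\log\frac{Z_k}{Y_k},\qquad\log\Big(1+\frac1{Z_k}\Big)\le\log2+v_k.$$
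The result is
$$v_i\lesssim1+n^{-\kappa}\Lambda^2+v_k+\log\frac{Z_k}{Y_k}+\sum_jq_{jk}.$$
Average over $k\sim i$, and note that
$$\sum_{k\in B}\Big(\log\frac{Z_k}{Y_k}+\sum_jq_{jk}\Big)\le\sum_{k\in B}\log\frac{Z_k}{Y_k}+a+\sum_{j\notin B}\Big(1-\frac{Z_j^-}{Z_j}\Big)\le a+I_B.$$
With \eqref{eq:I} and \eqref{eq:V} we get $v_i\lesssim1+n^{-\kappa}\Lambda^2$ for every $i$. Each $\psi_i$ is within $\sqrt{v_i}$ of the centroid of its cluster, so
$$\Delta^2\le4\max_iv_i\lesssim1+n^{-\kappa}(\Delta^2+\gamma\log n).$$
For large $n$ this forces $\Delta\le C$.

\medskip
\textit{Step 5: the gaps.}
Let $g=\min_{i\not\sim j}d_{ij}$, attained between clusters $B$ and $B'$. All distances between these two clusters are at most $g+2\Delta$. Hence $Z_k/Y_k\ge1+e^{-(g+2\Delta)^2}$ for every $k\in B$, and \eqref{eq:I} gives
$$e^{-(g+2\Delta)^2}\lesssim\eps n^{2/d}\Lambda^2\lesssim n^{-(\gamma-1-2/d)}\gamma\log n.$$
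For large $n$ it follows that $g\ge\sqrt{(\gamma-1-2/d)\log n}-2\Delta-1$. In particular $g>\Delta$, so $\psi$ is flawless.
\end{proof}

\subsection{The width of the gaps.}
We now prove the last assertion of Theorem \ref{thm:flawless}(i). Take the data of the Example with all clusters in one group, so that $p_{ij}\gtrsim\eps/N$ for all $i\not\sim j$. For a minimizer and large $n$ we know that $\Delta\le C$ and $g\ge4\Delta+1$. Let $z_i$ be the centroid of the embedded cluster of $i$. Differentiating the loss of $(\psi_i+tz_i)_i$ at $t=0$ gives
$$\sum_{i\not\sim j}(p_{ij}-q_{ij})\langle\psi_i-\psi_j,z_i-z_j\rangle=0.$$
Each inner product lies between $d_{ij}^2/2$ and $3d_{ij}^2/2$, and $q_{ij}\lesssim e^{-d_{ij}^2}/a$. For $l\ge1$, a ball of radius $lg$ meets $\lesssim l^d$ clusters. Therefore
$$N\eps n^{2/d}g^2\lesssim\sum_{i\not\sim j}p_{ij}d_{ij}^2\le3\sum_{i\not\sim j}q_{ij}d_{ij}^2\lesssim N\sum_{l=1}^\infty l^d(lg)^2e^{-(lg)^2}\lesssim Ng^2e^{-g^2}.$$
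This says that $g^2\le(\gamma-1-2/d)\log n+C$. \qed

\subsection{Small clusters}
\begin{proof}[Proof of Theorem \ref{thm:flawless}(ii)]
Since $a\le d+1$, every cluster has an isometric copy in $\R^d$. Place the copies so that each contains its own point of the grid $(c+2)\{1,\dots,\lceil n^{1/d}\rceil\}^d$. Then $c\le d_{ij}\lesssim cn^{1/d}$ for $i\not\sim j$, and $Z_i\le P_i+a\eps$. By \eqref{eq:p}, this embedding has
$$\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}=\sum_{i\not\sim j}p_{ij}\left(d_{ij}^2-\|x_i-x_j\|^2\right)+\sum_i\log\frac{Z_i}{P_i}\lesssim N\eps c^2n^{2/d}\lesssim n^{2+2/d-\gamma}\gamma\log n,$$
which tends to $0$. The left side differs from $L$ by a constant, so the same bound holds for every minimizer. Each row of the sum is a Kullback--Leibler divergence, which by Pinsker's inequality is at least $2\max_j|p_{ij}-q_{ij}|^2$. Thus $\max_{i,j}|p_{ij}-q_{ij}|\to0$, uniformly over the data. For $j\sim i$ and $k\not\sim i$ we have $p_{ij}\ge1/(3d)$ and $p_{ik}\le2e\eps$. For large $n$ we conclude that $q_{ij}>q_{ik}$, that is, $d_{ij}<d_{ik}$.
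\end{proof}

\subsection{A constant independent of the output dimension}
\begin{proof}[Proof of Theorem \ref{thm:Q}(iii)]
For $n<10$ the trivial bound $Q\le\log a+\log n$ suffices. Otherwise $\eps\le n^{-2}\le1/100$. Send the $l$-th cluster to $(l/3,0,\dots,0)$. In this embedding
$$Z_i\le b+2a\sum_{l\ge1}e^{-l^2/9}\le b(1+6\sqrt\pi),$$
and each row of the attraction is at most $2e\eps n^2/9\le2e/9$. Hence $L(\psi^*)\le N(\log b+3.1)$.

For $\psi^*$ put $s_{ij}=-\log(bq_{ij})$, and let $\varphi(s)=s+e^{-s}-1\ge0$. Since $p_{ij}\le e/b$, we have $\sum_{j\ne i}p_{ij}e^{-s_{ij}}\le e$, and so
$$\sum_{i\ne j}p_{ij}\varphi(s_{ij})\le L(\psi^*)-N\log b+(e-1)N\le5N.$$
By \eqref{eq:ball},
$$\log\mathcal N_{ij}\le\log(1+be^{s_{ij}})\le\log a+\max\{s_{ij},0\}\le\log a+1+\varphi(s_{ij}).$$
For $i\sim j$ we have $p_{ij}\ge1/(2.8\,b)$ by \eqref{eq:p}. Averaging over these pairs gives
$$Q(\psi^*)\le\log a+1+2.8\cdot5=\log a+15.$$
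This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, An analysis of the t-SNE algorithm for data visualization, COLT 2018, arXiv:1803.01768.

\bibitem{BSV} N. Bergam, S. Snoeck and N. Verma, t-SNE exaggerates clusters, provably, ICLR 2026, arXiv:2510.07746.

\bibitem{CM} T. T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing high-dimensional clustered data, J. Mach. Learn. Res. 23 (2022).

\bibitem{GV} S. Ghosal and A. W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Ann. Statist. 29 (2001), 1233--1263.

\bibitem{HR} G. Hinton and S. Roweis, Stochastic neighbor embedding, Advances in Neural Information Processing Systems 15 (2002).

\bibitem{LM} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295 (2026).

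\bibitem{LS} G. C. Linderman and S. Steinerberger, Clustering with t-SNE, provably, SIAM J. Math. Data Sci. 1 (2019), 313--332.

\bibitem{MH} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, J. Mach. Learn. Res. 9 (2008), 2579--2605.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244 (2020).

\bibitem{SS} U. Shaham and S. Steinerberger, Stochastic Neighbor Embedding separates well-separated clusters, arXiv:1702.02670 (2017).

\bibitem{Stone} C. J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977), 595--620.

\bibitem{Zykov} A. A. Zykov, On some properties of linear complexes, Mat. Sbornik 24 (1949), 163--188.

\end{thebibliography}

\end{document}
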